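# A classification of signatures by the cuts needed in cyclic proofs with inductive definitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Cyclic proof systems replace induction rules by cycles in proofs. In the system $\mathrm{CLKID}^\omega$ for classical first-order logic with equality and inductive definitions, the cut rule cannot be eliminated. Oda and Kimura showed that two unary inductive predicates, two constants and one unary function symbol suffice for a counterexample.

This paper determines all signatures over which cut-elimination holds for every inductive definition set. Signatures fall into three types, which can be read off from their symbols and arities. For the first type, every valid sequent has a cut-free proof. For the second, atomic cuts always suffice, and some definitions need them. For the third, one fixed definition with two productions needs cuts of unbounded quantifier alternation, even if cuts on subformulas of the goal are also allowed. In particular, cut-elimination fails with a single binary inductive predicate and no other non-logical symbol. This refutes a conjecture of Oda and Kimura.

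## 1 Introduction

An inductive predicate is the least relation closed under given productions. For example, the natural numbers are given by
$$\Rightarrow N(\mathbf 0),\qquad N(x)\Rightarrow N(sx).$$
The cyclic proof system $\mathrm{CLKID}^\omega$ of Brotherston and Simpson [1] reasons about such predicates by unfolding them and returning to sequents already met. No induction hypothesis has to be guessed. Cut formulas still have to be guessed, so it matters for proof search which cuts are necessary.

Oda, Brotherston and Tatsuta [10] showed that cut-elimination fails in $\mathrm{CLKID}^\omega$, using two ternary predicates. Oda and Kimura [11] reduced the arity to one. With the productions
$$\Rightarrow \mathrm{TeF}(\mathsf e),\quad \mathrm{TeF}(\mathsf nx)\Rightarrow \mathrm{TeF}(x),\quad \Rightarrow \mathrm{FsT}(\mathsf s),\quad \mathrm{FsT}(x)\Rightarrow \mathrm{FsT}(\mathsf nx),$$
their sequent $\mathrm{TeF}(\mathsf s)\vdash\mathrm{FsT}(\mathsf e)$ has a proof with atomic cuts but no cut-free proof. They asked which restrictions recover cut-elimination, and conjectured that it holds in the absence of unary function symbols.

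On the positive side, cut-elimination for the propositional fragment was proved by Kimura, Nakazawa and Saotome [9], and by Hori, Nakazawa and Tatsuta [7]. The latter authors suggested that it extends to languages with only unary predicates and no function symbols.

Related results are known for other systems. Cut-elimination fails for cyclic proofs in separation logic [8]. Das and Girlando [4], building on Das and Pous [5], showed that a cut-free cyclic system for transitive closure logic misses some valid relational formulas. In arithmetic, Das [3] related the quantifier complexity of cyclic proofs to the fragments $I\Sigma_n$.

This paper answers the question of Oda and Kimura for all restrictions on the signature. We divide signatures into three types (Definition 2) and prove the following (Theorem 5).

- **Type I.** The cut-free system is complete. This covers nullary inductive predicates over any first-order language, and the unary case suggested in [7].
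- **Type II.** Atomic cuts give completeness, and they cannot always be eliminated. The counterexample has no function symbols, and its only predicate defines equality.
- **Type III.** For one fixed definition, the hierarchy of cut formulas by quantifier alternation is strict at every level $k\ge1$. No symbols are added to the signature. This already happens with $\mathrm{TeF}$, $\mathsf n$ and $\mathsf e$ alone.

We also show that the natural number predicate by itself gives a counterexample consisting of atomic formulas.

Section 2 fixes the language, and Section 3 recalls the proof system. Section 4 states and proves the main theorem. Section 5 concludes. The appendices contain three deferred proofs.

## 2 The language

A *signature* $\Sigma$ has at most countably many function symbols, finitely many *ordinary* predicate symbols, and finitely many *inductive* predicate symbols. Constants are nullary function symbols. Equality is a logical symbol.

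Formulas are built from atoms with $\neg,\wedge,\vee,\to,\forall,\exists$, and are identified up to renaming of bound variables. An atom is *inductive* if its predicate is. Equations and ordinary atoms are *non-inductive*. A *sequent* $\Gamma\vdash\Delta$ is a pair of finite sets of formulas.

**Definition 1 (Inductive definition set).** A *production* has the form $A_1,\dots,A_m\Rightarrow P(\mathbf t)$, where $m\ge0$, $P$ is inductive, and the *assumptions* $A_i$ are ordinary or inductive atoms. An *inductive definition set* $\Phi$ is a finite set of productions. It is *linear* if each production has at most one inductive assumption.

In a *standard model*, the inductive predicates denote the least relations closed under $\Phi$. These are the unions of the finite *stages* obtained by repeatedly applying the productions, starting from empty relations. A sequent is *valid* if it is true in every standard model under every assignment.

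Let $\mathcal F_0$ be the set of quantifier-free formulas. Let $\mathcal F_{k+1}$ consist of the Boolean combinations of formulas built from members of $\mathcal F_k$ either by $\wedge,\vee,\exists$ alone or by $\wedge,\vee,\forall$ alone. Thus $\mathcal F_k$ allows $k$ alternating blocks of quantifiers, each of any length. It is closed under subformulas, and membership does not depend on the terms in a formula.

**Definition 2 (Types of signatures).** A signature is *flat* if all its function symbols are constants and all its ordinary predicates have arity at most one.

A signature has *type I* if one of the following holds:

- (a) All inductive predicates are nullary.
- (b) It is flat, and all inductive predicates have arity at most one.
- (c) It has exactly one function symbol, which is unary, all ordinary predicates are nullary, and all inductive predicates have arity at most one.

It has *type II* if it is flat and has an inductive predicate of arity at least two. All other signatures have *type III*.

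## 3 Cyclic proof system $\mathrm{CLKID}^\omega$

### 3.1 Inference rules

We use the rules of [1]. They include the usual LK rules for connectives and quantifiers, the axioms $\Gamma\vdash\Delta$ for $\Gamma\cap\Delta\ne\emptyset$ (Axiom), the axioms $\Gamma\vdash t=t,\Delta$ (=R), and the following:
$$\frac{\Gamma'\vdash\Delta'}{\Gamma\vdash\Delta}\ (\text{Weak})\quad(\Gamma'\subseteq\Gamma,\ \Delta'\subseteq\Delta),\qquad
\frac{\Gamma\vdash\varphi,\Delta\quad\Gamma,\varphi\vdash\Delta}{\Gamma\vdash\Delta}\ (\text{Cut}),$$
$$\frac{\Gamma\vdash\Delta}{\Gamma[\theta]\vdash\Delta[\theta]}\ (\text{Subst}),\qquad
\frac{\Gamma[x:=u,y:=t]\vdash\Delta[x:=u,y:=t]}{\Gamma[x:=t,y:=u],\,t=u\vdash\Delta[x:=t,y:=u]}\ (\text{=L}).$$

There are two rules for an inductive predicate $P$.

- For each substitution instance $A_1,\dots,A_m\Rightarrow P(\mathbf u)$ of a production, ($P$ R) infers $\Gamma\vdash P(\mathbf u),\Delta$ from the sequents $\Gamma\vdash A_i,\Delta$.
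- (Case $P$) infers $\Gamma,P(\mathbf u)\vdash\Delta$ from the *case distinctions*
$$\Gamma,\ \mathbf u=\mathbf t,\ A_1,\dots,A_m\vdash\Delta.$$
There is one for each production $A_1,\dots,A_m\Rightarrow P(\mathbf t)$, with its variables renamed to fresh ones. The inductive atoms among the $A_i$ are the *case-descendants* of $P(\mathbf u)$.

Since sequents consist of sets, a principal formula may be retained in the premises.

### 3.2 Cyclic proofs

Let $\tau$ and $\tau'$ be inductive atoms in the antecedents of the conclusion and of a premise of an inference, respectively. We call $\tau$ a *predecessor* of $\tau'$ in the following cases:

- For (Subst), $\tau$ is $\tau'[\theta]$.
- For (=L), they are $\varphi[x:=t,y:=u]$ and $\varphi[x:=u,y:=t]$ for some $\varphi$.
- For any other rule, they are the same atom.
- For (Case), also when $\tau$ is principal and $\tau'$ is a case-descendant. Such a step is a *progress point*.

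A *trace* along a path is a sequence of atoms, one from each sequent, each a predecessor of the next.

**Definition 3 (Proof).** A *pre-proof* is a finite derivation tree in which each open leaf, called a *bud*, is linked to an inner node with the same sequent, its *companion*. Paths continue from a bud at its companion. A pre-proof is a *proof* if every infinite path has a tail followed by a trace with infinitely many progress points.

Every provable sequent is valid [1]. We say that *cut-elimination holds* for $\Sigma$ and $\Phi$ if every provable sequent over $\Sigma$ has a proof without (Cut).

All our negative results use the following observation. A *ranking* of a path assigns an ordinal to each inductive atom in the antecedent at each position. Ranks must not increase from a predecessor to its successor, and must decrease at progress points.

**Lemma 4.** No infinite path in a proof has a ranking.

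*Proof.* A trace with infinitely many progress points would give an infinite descending sequence of ordinals. ∎

## 4 The cuts needed over each signature

This section proves the main theorem.

**Theorem 5.** Let $\Sigma$ be a signature.

1. If $\Sigma$ has type I, then for every $\Phi$, every valid sequent is cut-free provable. The same holds if $\Sigma$ has type II and $\Phi$ is linear.
2. If $\Sigma$ has type II, then for every $\Phi$, every valid sequent is provable with cuts on non-inductive atoms only.
3. If $\Sigma$ has type II, then for some $\Phi$, there is a sequent of atoms that is provable but not cut-free provable.
4. If $\Sigma$ has type III, there is a linear $\Phi$, consisting of two productions for one predicate, with the following property. For every $k\ge1$ there is a sequent $S_k$ over $\Sigma$ such that:
   - $S_k$ has a proof whose cut formulas lie in $\mathcal F_{k+1}$;
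   - $S_k$ has no proof in which every cut formula is a Boolean combination of members of $\mathcal F_k$ and substitution instances of subformulas of $S_k$.

### 4.1 The outline of the proof of Theorem 5

For (1) and (2), we saturate an unprovable sequent and form a term model. This is the standard method for cut-free completeness, also used in [1]. The additional step is to refute each false inductive atom by a cyclic derivation. The restrictions on the signature let us do this with finitely many sequents.

For (3), we use a definition whose unfoldings are binary trees. A cut-free proof would have to traverse arbitrarily deep trees while storing boundedly many atoms. The counting argument is a variant of the pebbling bound of Paterson and Hewitt [12].

For (4), we follow false sequents in a non-standard model with a well-founded part and a non-well-founded part. When a trace has gone far into the second part, we move its value to the first. Formulas in $\mathcal F_k$ cannot detect this move, and we obtain a ranking. This is a semantic counterpart of an idea in [10, 11], where a trace that keeps progressing must lose its connection with the terms of the goal. We use Gaifman's locality theorem [6], together with trees of the kind familiar from proofs that the first-order alternation hierarchy is strict (see [2]).

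### 4.2 The proof of Theorem 5 (1) and (2)

Let $\mathcal C$ be empty for (1), and the set of non-inductive atoms for (2). In this subsection, "provable" means provable with cut formulas in $\mathcal C$. Fix an unprovable sequent $\Gamma_0\vdash\Delta_0$. We show that it is not valid.

Divide the variables into two infinite sets, *parameters* and *unknowns*, so that the free variables of $\Gamma_0\vdash\Delta_0$ are parameters. An expression is *ground* if it has no free unknowns. For a set $\Gamma$ of ground formulas, let $\cong_\Gamma$ be the least congruence on ground terms containing the equations in $\Gamma$.

Congruent terms are connected by finitely many replacements of one side of such an equation by the other. Each replacement can be made by (=L). Hence, when $R$ is a predicate symbol or equality,
$$\text{if }\mathbf t\cong_\Gamma\mathbf u,\text{ then }\Gamma\vdash R(\mathbf t),\Delta\text{ is derivable from }\Gamma\vdash R(\mathbf u),\Delta.\tag{$*$}$$

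**Definition 6 (Configuration).** A *configuration* is a sequent $\Pi\vdash\Lambda$ of atoms with no inductive atom in $\Lambda$. It is *plain* if $\Pi$ has no inductive atom either. We identify $\Pi$ with $\Pi\vdash\emptyset$, and an atom with its singleton.

We construct an increasing sequence of unprovable ground sequents $\Gamma_n\vdash\Delta_n$. List the following countably many tasks so that each appears infinitely often. At step $n$, perform the $n$-th task if it applies, and otherwise change nothing.

- (i) *A compound ground formula, a side, and a ground term $t$.* If the formula occurs on that side, apply its logical rule backwards, retaining the formula. Use $t$ for ($\forall$L) and ($\exists$R), and a fresh parameter for ($\exists$L) and ($\forall$R). Pass to an unprovable premise.
- (ii) *A ground atom $P(\mathbf t)$ and a ground instance $A_1,\dots,A_m\Rightarrow P(\mathbf u)$ of a production.* If $P(\mathbf t)\in\Delta_n$ and $\mathbf t\cong_{\Gamma_n}\mathbf u$, add to $\Delta_n$ an $A_i$ that keeps the sequent unprovable. One exists by $(*)$ and ($P$ R).
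- (iii) *A plain configuration $\Pi\vdash\Lambda$.* If $\Gamma_n,\Pi\vdash\Lambda,\Delta_n$ is unprovable, pass to this sequent with its unknowns renamed to distinct fresh parameters. By (Subst), it remains unprovable.

Let $\Gamma^*$ and $\Delta^*$ be the unions. Let $M$ be the following standard model. Its elements are the ground terms modulo $\cong_{\Gamma^*}$, and function symbols act in the natural way. An ordinary predicate $Q$ holds exactly of the classes of tuples $\mathbf t$ with $Q(\mathbf t)\in\Gamma^*$. Each parameter denotes its own class.

A configuration $\Pi\vdash\Lambda$ is *satisfiable* if some assignment of the unknowns in $M$ makes all of $\Pi$ true and all of $\Lambda$ false. It is *refutable* if $\Gamma_n,\Pi\vdash\Lambda,\Delta_n$ is provable for some $n$, and hence for all larger $n$.

**Lemma 7.**

1. The non-inductive atoms in $\Gamma^*$ are true in $M$, and all atoms in $\Delta^*$ are false.
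2. Every unsatisfiable plain configuration is refutable.
3. If every false ground inductive atom is refutable, then $\Gamma_0\vdash\Delta_0$ is false in $M$.

*Proof.* (1) The first claim holds by definition. If a non-inductive atom in $\Delta^*$ were true, then $(*)$ with (Axiom) or (=R) would prove some $\Gamma_n\vdash\Delta_n$.

Suppose that an inductive atom in $\Delta^*$ is true, and choose one of least stage. Up to congruence, it is the conclusion of a ground instance of a production whose assumptions are true, the inductive ones at earlier stages. Task (ii) puts one of these assumptions in $\Delta^*$, a contradiction.

(2) If a plain configuration is not refutable, task (iii) adds a ground instance of it. By (1), it is satisfiable.

(3) No atom in $\Gamma^*$ is refutable, so under the hypothesis all of them are true. By task (i) and induction on formulas, all of $\Gamma^*$ is true and all of $\Delta^*$ is false. ∎

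**Definition 8 (Round).** A *round* from a configuration $S$ is a finite derivation tree of configurations with root $S$ and the following form. Going upwards, each branch first applies (Case) to each inductive atom of $S$ in turn, discarding that atom and using fresh unknowns. After this it uses only (Weak), (=L), (Subst) on unknowns, and cuts in $\mathcal C$.

**Lemma 9.** Let $\mathcal S$ be a finite set of configurations, none of them plain. Suppose that each member has a round whose open leaves are refutable or belong to $\mathcal S$. Then every member of $\mathcal S$ is refutable.

*Proof.* Choose one $n$ that works for all the refutable leaves. Add $\Gamma_n$ and $\Delta_n$ to every sequent of every round. The inferences remain correct because the added formulas are ground. Attach proofs to the refutable leaves, and identify each other open leaf with the root of its round.

This gives a finite graph of inferences. Unwinding it from a root, and stopping each branch at its first repeated vertex, gives a pre-proof with the same infinite paths.

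An infinite path that enters an attached proof stays there and has the required trace. Any other infinite path passes through infinitely many rounds.

Within a round, trace an inductive atom of a leaf back to the root, choosing the principal formula whenever the current atom is a case-descendant. This trace contains a progress point, since every inductive atom of the root was discarded at its own (Case) step. Each root has a finite nonempty set of inductive atoms. By König's lemma, these finite traces can be joined into a trace that progresses in every round. ∎

It remains to verify the hypothesis of Lemma 7 (3). Fix a false ground atom $P(\mathbf t)$. Since $M$ is closed under the productions, every case distinction of an unsatisfiable configuration is unsatisfiable.

**Case 1. All inductive predicates are nullary.**

Let $\mathcal S$ consist of the false inductive atoms, and consider a case distinction of one of them. If it contains a false inductive atom, weaken to that atom. Otherwise its plain part is unsatisfiable, and we weaken to that part. Lemmas 7 (2) and 9 apply.

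**Case 2. $\Sigma$ is flat, and either all inductive predicates have arity at most one or $\Phi$ is linear.**

Let $K$ consist of the terms $\mathbf t$ and the constants in $\Phi$. Let $r\ge1$ bound the arities of the inductive predicates, and fix a set $Y$ of $r$ unknowns.

Let $\mathcal S$ consist of the unsatisfiable sets of atoms that have no equations, use only terms in $K\cup Y$, and contain an inductive atom. In the linear case, require exactly one inductive atom. This set is finite and contains $P(\mathbf t)$.

Unfold the inductive atoms of a member of $\mathcal S$. In each resulting configuration, remove the equations containing an unknown, one at a time. An equation $y=y$ is removed by (Weak). Any other equation $y=u$ or $u=y$ is removed by (=L), replacing $y$ everywhere by $u$. These steps preserve unsatisfiability.

Divide the remaining atoms into connected components, where two atoms are adjacent if they share an unknown. Some component is unsatisfiable. Weaken to it. If it is plain, it is refutable.

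Otherwise it contains no equation, because a ground atom forms a component by itself. It also has at most $r$ unknowns: all its atoms have at most one argument, except possibly the single inductive atom in the linear case. Renaming by (Subst) gives a member of $\mathcal S$. Lemma 9 applies.

**Case 3. $\Sigma$ satisfies Definition 2 (c).**

Let $f$ be the function symbol. Call an inductive predicate *void* if its interpretation in $M$ is empty, or false if it is nullary.

There is a $j$ such that every non-void unary inductive predicate contains $J=f^j(M)$. To see this, suppose that $f^i(M)$ is contained in all unary inductive predicates that are nonempty at a given stage. Suppose that another becomes nonempty at the next stage, by a production with conclusion $P'(f^az)$. All assumptions of that production hold when all its variables receive a value in $f^i(M)$. Thus $P'$ contains $f^{a+i}(M)$. The claim follows by induction, as there are finitely many predicates.

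Every production for a void predicate therefore has an assumption that is a false ordinary atom or has a void predicate. Otherwise a value in $J$ would satisfy all its assumptions. Apply Lemma 9 to the atoms $P'(y)$ or $P'$ with $P'$ void, for a fixed unknown $y$. By (Subst), every atom with a void predicate is refutable.

We may now assume that the false atom is $P(t)$ with $P$ unary and non-void. Call $m\ge0$ *low* if the value of $f^mt$ is outside $J$. Then $0$ is low, and every low $m$ is less than $j$.

For low $m$, let $h_m<j$ be the greatest $h$ such that the value of $f^mt$ lies in $f^h(M)$. Choose elements $d_{m,0},\dots,d_{m,h_m}$ such that $d_{m,0}$ is this value and $f(d_{m,c+1})=d_{m,c}$. Put
$$S(m,0,P')=\{P'(f^mt)\},\qquad S(m,c,P')=\{f^mt=f^cy,\ P'(y)\}\quad(c\ge1).$$
Let $\mathcal S$ consist of the $S(m,c,P')$ such that $m$ is low, $c\le h_m$, and $P'$ is false at $d_{m,c}$. This set is finite and contains $P(t)$.

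Unfold $S(m,c,P')$, and consider the production with conclusion $P'(f^az)$. After (=L) if $c\ge1$, we have its assumptions together with the equation
$$f^mt=f^{c+a}z.$$
If $c+a>h_m$, this equation is unsatisfiable, and we weaken to it.

Otherwise give $z$ the value $d_{m,c+a}$, and give the other variables of the production values in $J$. Its conclusion is false, so some assumption is false. If that assumption is ordinary or has a void predicate, it is refutable, and we weaken to it. If not, it has the form $P''(f^bz)$ with $P''$ non-void. There are two possibilities.

- If $b<c+a$, weaken to this atom and the displayed equation. The result is $S(m,c+a-b,P'')[y:=f^bz]$, an instance of a member of $\mathcal S$.
- If $b\ge c+a$, use (=L) to rewrite the atom as $P''(f^{m'}t)$, where $m'=m+b-c-a$. This atom is false, so $m'$ is low. Weaken to $S(m',0,P'')\in\mathcal S$.

Lemma 9 applies. Cases 1–3 prove Theorem 5 (1).

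**Case 4. $\Sigma$ is flat and $\mathcal C$ is the set of non-inductive atoms.**

Take $K$ and $Y$ as in Case 2. Let $\mathcal S$ be the finite set of unsatisfiable configurations with terms in $K\cup Y$ and exactly one inductive atom.

Unfold a member of $\mathcal S$. Then cut on each of the finitely many non-inductive atoms over $K$ and the unknowns present. Every resulting leaf is unsatisfiable. If its plain part is unsatisfiable, weaken to that part.

Otherwise let $\rho$ satisfy the plain part. Some inductive atom $P'(\mathbf u)$ of the leaf is false under $\rho$. Weaken to $P'(\mathbf u)$ and the non-inductive atoms, on both sides, whose terms lie in $K\cup\mathbf u$.

We claim that the result is unsatisfiable. Let $\rho'$ satisfy its plain part. Because of the cuts, $\rho$ and $\rho'$ agree on all non-inductive atoms over $K\cup\mathbf u$. Hence $\rho(u)\mapsto\rho'(u)$, for $u\in K\cup\mathbf u$, is a finite partial injection that preserves the ordinary predicates and fixes the values of $K$.

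Extend this map to a permutation within each class of elements satisfying the same ordinary predicates. The resulting permutation of $M$ preserves the ordinary predicates and the constants of $\Phi$, so it preserves the inductive predicates. Thus $P'(\mathbf u)$ is false under $\rho'$, which proves the claim.

Renaming now gives a member of $\mathcal S$, and Lemma 9 applies. This proves Theorem 5 (2). ∎

### 4.3 The proof of Theorem 5 (3)

Here and in Section 4.4 we use the following convention. If $P$ has more arguments than are displayed, the remaining places hold distinct variables that occur nowhere else in the production or sequent.

Let $P$ have arity at least two, and take the productions
$$\Rightarrow P(x,x),\qquad P(x,z),\,P(z,y)\Rightarrow P(x,y).$$
The counterexample is
$$P(x,y)\vdash x=y.\tag{$\dagger$}$$

**A proof with one cut.** Apply (Case $P$) to $(\dagger)$. The first premise follows from (=L) and (=R). By (=L) and (Weak), the second reduces to
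$$P(x,z),\,P(z,y)\vdash x=y.$$
Cut on $x=z$. The left premise weakens to $P(x,z)\vdash x=z$. In the right premise, rewrite $P(z,y)$ to $P(x,y)$ and weaken. Both results are instances of $(\dagger)$, so we link them to the root after (Subst). Every return to the root follows a case-descendant. Hence this is a proof.

**There is no cut-free proof.** Suppose that there is one. By induction from the root, its terms are variables, its antecedents consist of equations and $P$-atoms, and its succedents consist of equations. Its only possible rules are (Axiom), (=R), (Weak), (Subst), (=L) and (Case $P$). Let $r$ be the largest size of an antecedent.

Regard an antecedent as an undirected multigraph on the variables. An equation is an edge between its two sides, and a $P$-atom is an edge between its first two arguments. Suppose that the $P$-edges have natural numbers as ranks. Call a walk *heavy* if, for some $i\ge1$, at least $i$ of its steps use $P$-edges of rank greater than $r-i$. Steps are counted with multiplicity.

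We construct a path and a ranking that maintain the following invariant:

> For each equation $u=v$ in the succedent, every walk from $u$ to $v$ is heavy.

At the root, give $P(x,y)$ rank $r$. The invariant holds with $i=1$. It excludes (Axiom) and (=R), because a walk without $P$-edges is not heavy. We continue through the other rules as follows.

**(Weak).** Keep the ranks. Each walk in the premise is a walk in the conclusion.

**(Subst).** Give $\tau$ the rank of $\tau[\theta]$. The substitution maps each walk in the premise to a walk in the conclusion with the same ranks.

**(=L).** Give each $P$-atom the least rank of its predecessors. Corresponding arguments of corresponding atoms, including those in the succedent, are identical or joined by the principal equation. Take a walk between the sides of a succedent equation in the premise. Replace its edges by corresponding edges of the conclusion, choosing predecessors of least rank, and insert the principal equation where necessary. The result joins the sides of a succedent equation in the conclusion and has the same ranks. So the original walk is heavy.

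**(Case $P$).** Let the principal atom have rank $d$. If $d=0$, take the first premise. If $d>0$, take the second, and give both case-descendants rank $d-1$. All other atoms keep their ranks.

It suffices to check simple paths, since every walk contains a simple path with the same ends. The ends are not fresh variables. A path avoiding the fresh variables is already a path of the conclusion. Any other simple path runs through the new edges once, from one end of the principal edge to the other. Replace this part by the principal edge. We obtain a simple path of the conclusion, which has $i$ edges of rank greater than $r-i$ for some $1\le i\le r$.

If the principal edge is not among these $i$ edges, they also show that the original path is heavy. If it is among them, then $d>r-i\ge0$. In the original path it is replaced by two edges of rank $d-1>r-(i+1)$. So that path is heavy with $i+1$ in place of $i$.

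We have constructed an infinite path with a ranking, contrary to Lemma 4. ∎

### 4.4 The proof of Theorem 5 (4)

A signature of type III has an inductive predicate $P$ of positive arity, is not flat, and does not satisfy Definition 2 (c). It therefore has at least one of the following:

1. a unary function symbol $f$ and a constant $c$;
2. two unary function symbols $f$ and $h$;
3. a unary function symbol $f$ and a unary ordinary predicate $Q$;
4. a function symbol $h$ of arity at least two;
5. an ordinary predicate $Q$ of arity at least two;
6. a unary function symbol $f$ and an inductive predicate of arity at least two, which we take as $P$.

In cases 4 and 5, any further arguments of $h$ or $Q$ repeat the second one. Fix one applicable case. The table gives $\Phi$ and two formulas $E$ and $Z$.

| Case | First production | Second production | $E(x,y)$ | $Z(x)$ |
|---|---|---|---|---|
| 1 | $\Rightarrow P(c)$ | $P(fx)\Rightarrow P(x)$ | $fx=y$ | $x=c$ |
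| 2 | $\Rightarrow P(hz)$ | $P(fx)\Rightarrow P(x)$ | $fx=y$ | $\exists z\,(x=hz)$ |
| 3 | $Q(z)\Rightarrow P(z)$ | $P(fx)\Rightarrow P(x)$ | $fx=y$ | $Q(x)$ |
| 4 | $\Rightarrow P(h(z,h(z,z)))$ | $P(h(x,x))\Rightarrow P(x)$ | $h(x,x)=y$ | $\exists z\,(x=h(z,h(z,z)))$ |
| 5 | $Q(z,z)\Rightarrow P(z)$ | $Q(x,y),P(y)\Rightarrow P(x)$ | $Q(x,y)$ | $Q(x,x)$ |
| 6 | $\Rightarrow P(z,z)$ | $P(fx,ffx)\Rightarrow P(x,fx)$ | $fx=y$ | $fx=x$ |

Let $T(x)$ be $P(x)$ in cases 1–5, and $P(x,fx)$ in case 6. Each row has the following property.

**(U)** When (Case $P$) is applied to $T(x)$, the atoms added in the first premise logically imply $Z(x)$. The second premise adds an atom $T(t)$, together with non-inductive atoms that logically imply $E(x,t)$.

#### The sequent and its proof

Fix $k\ge1$. For $n\ge1$, define
$$\begin{aligned}
\mathrm{Ht}_n(x)&:=\exists x_1\cdots\exists x_n\,\bigl(E(x_1,x)\wedge E(x_2,x_1)\wedge\dots\wedge E(x_n,x_{n-1})\bigr),\\
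\mathrm{Ht}^=_n(x)&:=\mathrm{Ht}_n(x)\wedge\neg\mathrm{Ht}_{n+1}(x),\\
W_1(x)&:=\exists y\exists y'\,\bigl(E(y,x)\wedge E(y',x)\wedge\neg\, y=y'\bigr),\\
W_{n+1}(x)&:=\exists y\,\bigl(E(y,x)\wedge\neg W_n(y)\bigr).
\end{aligned}$$
Then put
$$\begin{aligned}
V(y,x)&:=E(y,x)\wedge\mathrm{Ht}^=_k(y)\wedge\neg W_k(y),\\
I(x)&:=\exists y\,V(y,x),\\
H_0&:=\forall x\exists y\,\bigl(Z(x)\to V(y,x)\bigr),\\
H_1&:=\forall x\forall x'\forall y'\exists y\,\bigl(\mathrm{Ht}_{k+1}(x)\wedge E(x,x')\wedge V(y',x')\to V(y,x)\bigr),\\
G&:=\exists x\exists y\,\bigl(\mathrm{Ht}^=_{k+1}(x)\wedge V(y,x)\bigr).
\end{aligned}$$
The formula $V$ and the parenthesized parts of $H_0,H_1,G$ belong to $\mathcal F_k$, while $I\in\mathcal F_{k+1}$. The sequent $S_k$ is
$$H_0,\ H_1,\ T(x),\ \mathrm{Ht}^=_{k+1}(x)\ \vdash\ G.$$

**Lemma 10.** $S_k$ has a proof with cut formulas in $\mathcal F_{k+1}$.

*Proof.* Logically valid sequents without inductive predicates have cut-free proofs, for example by Theorem 5 (1). We first prove
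$$H_0,\ H_1,\ T(x),\ \mathrm{Ht}_{k+1}(x)\vdash I(x).\tag{$\ddagger$}$$
Apply (Case $P$) and use (U). The first premise is logically valid, by $H_0$.

In the second premise, cut on $\mathrm{Ht}_{k+1}(t)$, which follows logically from $\mathrm{Ht}_{k+1}(x)$ and $E(x,t)$. Then cut on $I(t)$. The right premise follows logically from $H_1$, without using $T(t)$. The left premise weakens to an instance of $(\ddagger)$, and is linked to $(\ddagger)$ after (Subst). The trace from $T(x)$ through $T(t)$ progresses on this cycle.

Finally, $I(x),\mathrm{Ht}^=_{k+1}(x)\vdash G$ is logically valid. So $S_k$ follows from $(\ddagger)$ by (Weak), ($\wedge$L) and a cut on $I(x)$. ∎

#### A non-standard model

A *frame* is a set with a function $p$ that has exactly one fixed point $e$. We call $b$ a *child* of $a$ if $p(b)=a$. The *height* of $a$ is the supremum of the $n$ such that $a$ is in the image of $p^n$.

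Each frame determines a $\Sigma$-structure, not necessarily standard, as follows.

- In cases 1, 2, 3 and 6, $f$ denotes $p$.
- In case 1, $c$ denotes $e$. In case 2, $h$ is constantly $e$. In case 3, $Q$ denotes $\{e\}$.
- In case 4, $h(a,b)$ is $p(a)$ if $a=b$, and $e$ otherwise. Thus $h(a,h(a,a))=e$ for every $a$.
- In case 5, $Q(a,b)$ holds exactly when $p(a)=b$.
- In cases 1–5, $P$ holds everywhere. In case 6, $P(a,b)$ holds exactly when $b\in\{a,p(a)\}$.

Undisplayed arguments are ignored. All other function symbols are constantly $e$, and all other predicates are empty.

In this structure, $E$ defines the graph of $p$, $Z$ defines $\{e\}$, and $P$ is closed under $\Phi$. We also have the following property.

**(D)** Suppose that a $P$-atom is true and its first argument has value $a$. Then the fresh variables can be given values that make all atoms added in one of its case distinctions true. We can arrange that either this is the first distinction, or $a\ne e$ and the first argument of the case-descendant has value $p(a)$.

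In cases 1–5, choose the first distinction exactly when $a=e$. In case 6, choose it exactly when the first two arguments have equal values.

To *attach* a rooted tree to an element $a$, add a disjoint copy of the tree, let $p$ be its parent function, and send its root to $a$. Define the following trees:

- $\mathsf A_0$ is a single node, and $\mathsf A_1$ is a root with one child.
- For $n\ge1$, $\mathsf B_n$ is $\mathsf A_n$ with one further copy of $\mathsf A_{n-1}$ attached to its root.
- For $n\ge1$, $\mathsf A_{n+1}$ is a root with countably infinitely many copies of $\mathsf B_n$ attached.

For $n\ge1$, the roots of $\mathsf A_n$ and $\mathsf B_n$ have height $n$. By induction, $W_n$ is false at the former and true at the latter.

Now take elements $g_i,b_i$ for $i\ge0$, with
$$p(g_0)=g_0,\qquad p(g_{i+1})=g_i,\qquad p(b_i)=b_{i+1}.$$
Attach countably infinitely many copies of $\mathsf B_k$ to every $g_i$ and every $b_i$. Also attach one copy of $\mathsf A_k$ to every $g_i$. Call the resulting structure $M_k$.

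The element $g_i$ and the nodes of the trees attached to it are *good*, of *level* $i$. The element $b_i$ and the nodes of the trees attached to it are *bad*, of level $i$.

Each $g_i$ has infinite height, $b_i$ has height $k+1+i$, and all other elements have height at most $k$. The elements of height exactly $k$ are the roots of the attached trees. Consequently:

- $I$ holds exactly at the $g_i$;
- $\mathrm{Ht}_{k+1}$ holds exactly at the $g_i$ and the $b_i$;
- $\mathrm{Ht}^=_{k+1}$ holds only at $b_0$.

Thus $H_0$ and $H_1$ are true and $G$ is false. The sequent $S_k$ is false when $x$ has value $b_0$.

**Lemma 11 (Relocation).** Let $\Theta\subseteq\mathcal F_k$ be finite, with free variables in a finite set $X$. There is a $D\ge1$ such that, for every assignment $\rho$ in $M_k$, some assignment $\rho'$ satisfies the following:

1. $\rho$ and $\rho'$ give the same truth value to each member of $\Theta$.
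2. For each $v\in X$, either $\rho'(v)=\rho(v)$, or $\rho(v)$ is bad and $\rho'(v)$ is good.
3. For each $v\in X$, $\rho'(v)$ is good or has level less than $D$.

The proof is in Appendix A.

#### Subformulas of the goal

Call a formula *special* if it is obtained from $H_0$, $H_1$ or $G$ by deleting a proper, possibly empty, initial part of the displayed quantifier prefix. Every subformula of $S_k$ is special or belongs to $\mathcal F_k$.

The truth value of a special formula in $M_k$ does not depend on the assignment. Those from $H_0$ and $H_1$ are true, and those from $G$ are false.

Read upwards, (Subst) and (=L) can turn an instance of a special formula into a formula that is not an instance. We handle this by evaluating terms. The *skeleton* of $\varphi$ is obtained by replacing each maximal term occurrence containing no bound variable by a hole. Let $\varphi^\rho$ be the skeleton with each hole filled by the value of its term under $\rho$. The truth value of $\varphi$ under $\rho$ depends only on $\varphi^\rho$.

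The *components* of a formula are its maximal subformulas that are atomic or begin with a quantifier.

**Definition 12 (Admissible assignment).** An assignment $\rho$ is *admissible* for $\varphi$ if, for each component $\psi\notin\mathcal F_k$ of $\varphi$, there are a special formula $\chi$ and an assignment $\sigma$ with $\psi^\rho=\chi^\sigma$. It is admissible for a sequent if it is admissible for all its formulas.

Suppose that $\psi$ and $\chi$ have the same skeleton, with holes occupied by $t_1,\dots,t_n$ and $u_1,\dots,u_n$, respectively. Rename the free variables $\mathbf z$ of $\chi$ apart from those of $\psi$. Then $\psi^\rho=\chi^\sigma$ for some $\sigma$ exactly when $\rho$ satisfies
$$\mu_{\psi,\chi}:=\exists\mathbf z\,(t_1=u_1\wedge\dots\wedge t_n=u_n).$$
This formula belongs to $\mathcal F_1\subseteq\mathcal F_k$. If $n=0$, the condition always holds and no formula is needed.

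Assume, for a contradiction, that $S_k$ has a proof $\mathcal P$ with cuts restricted as in the second clause of Theorem 5 (4).

**Lemma 13.** Suppose that $\rho$ is admissible for a sequent of $\mathcal P$ and falsifies it in $M_k$. Then the inference at that node has a premise falsified by an admissible assignment $\rho_1$. Moreover, the value of the first argument is unchanged along each step of a trace into that premise, except at a progress point. There it changes from some $a\ne e$ to $p(a)$.

*Proof.* The rule is not (Axiom) or (=R), since its conclusion is false. For (Weak), keep $\rho$.

For (Subst), put $\rho_1(v)=\rho(v[\theta])$. Then $\varphi^{\rho_1}=(\varphi[\theta])^\rho$ for every $\varphi$.

For (=L), keep $\rho$. The principal equation is true, so corresponding formulas have the same evaluated form.

For (Cut), keep $\rho$ and take the false premise. By the restriction on cuts, every assignment is admissible for the cut formula.

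For a propositional rule, keep $\rho$ and take a false premise. No new component appears.

For a quantifier rule, keep $\rho$, except that an eigenvariable is given a value that falsifies the premise. Let the principal formula be $\mathsf Qx\,\psi$ and the new formula be $\psi[x:=t]$. If the former is in $\mathcal F_k$, so is the latter. Otherwise $(\mathsf Qx\,\psi)^\rho=(\mathsf Qx\,\chi)^\sigma$ for some special formula $\mathsf Qx\,\chi$. Substituting the value of $t$ and evaluating gives
$$(\psi[x:=t])^{\rho_1}=\chi^{\sigma[x\mapsto\rho_1(t)]}.$$
Since $\chi$ is special or belongs to $\mathcal F_k$, admissibility is preserved.

For ($P$ R), some premise is false because $P$ is closed under $\Phi$. For (Case $P$), use (D). These rules add only atoms. No other inductive predicate can be principal, since the others are empty and have no productions. ∎

*Proof of Theorem 5 (4).* By Lemma 10, it remains to contradict the existence of $\mathcal P$.

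For each term $t$ that is the first argument of a $P$-atom in an antecedent of $\mathcal P$, take a new variable $w_t$. Let $\Theta$ consist of the following:

- the equations $w_t=t$;
- the components of formulas of $\mathcal P$ that belong to $\mathcal F_k$;
- the formulas $\mu_{\psi,\chi}$, where $\psi$ is any other component and $\chi$ is special with the same skeleton.

Let $X$ consist of the $w_t$ and the free variables of the sequents of $\mathcal P$. Take $D$ from Lemma 11. Define
$$\mathrm{rk}(a)=\begin{cases}\min\{n: p^n(a)=e\}&\text{if $a$ is good},\\ \omega+\min\{n:p^n(a)=b_D\}&\text{if $a$ is bad of level at most $D$}.\end{cases}$$
If $a\ne e$ is good or has level less than $D$, then $\mathrm{rk}(p(a))<\mathrm{rk}(a)$.

We construct a path with an assignment at each position. The assignment will be admissible and falsify the sequent. It will also give each first argument of a $P$-atom in the antecedent a value that is good or has level less than $D$. We rank the atom by $\mathrm{rk}$ of that value. At the root, give $x$ the value $b_0$.

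Given the current assignment, take a premise and $\rho_1$ from Lemma 13. Reset each $\rho_1(w_t)$ to $\rho_1(t)$, and let $\rho_2$ be obtained from $\rho_1$ by Lemma 11.

Components in $\mathcal F_k$ keep their truth values. Every other component of the premise still matches the same special formula, because the formulas $\mu_{\psi,\chi}$ are preserved. Its truth value is therefore unchanged too. Hence $\rho_2$ is admissible for the premise and falsifies it.

The equations $w_t=t$ remain true. So conditions (2) and (3) of Lemma 11 apply to the first arguments $t$. By (3), $\rho_2$ meets the requirement on levels, and we continue with it.

Passing to $\rho_1$ preserves ranks along traces, except that it lowers them at progress points. By (2), passing to $\rho_2$ leaves a rank unchanged or replaces an infinite rank by a finite one. We obtain an infinite path with a ranking, contrary to Lemma 4. ∎

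### 4.5 Corollaries of Theorem 5 and a further counterexample

**Corollary 14.** Cut-elimination holds for every inductive definition set over $\Sigma$ if and only if $\Sigma$ has type I. It holds for every linear inductive definition set over $\Sigma$ if and only if $\Sigma$ has type I or II.

*Proof.* Combine soundness with Theorem 5 (1), (3) and (4). ∎

**Corollary 15.** Cut-elimination fails for a definition over the signature with one binary inductive predicate and no other symbol. It also fails for a linear definition over the signature with just one unary inductive predicate and one binary ordinary predicate.

*Proof.* These signatures have types II and III, respectively. ∎

Either example refutes the conjecture of [11] that cut-elimination holds without unary function symbols.

**Corollary 16.** Over the signature $\{\mathrm{TeF},\mathsf n,\mathsf e\}$, with the two productions for $\mathrm{TeF}$, cuts in $\mathcal F_{k+1}$ prove strictly more sequents than cuts in $\mathcal F_k$, for every $k\ge1$.

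*Proof.* This is case 1 of Section 4.4. ∎

The main theorem of [11] is stated for the *base system*, which has only atomic formulas. The sequent $(\dagger)$ is also a counterexample there, since its proof uses only atoms. The next result gives a counterexample in that system with a single unary predicate. Its proof is in Appendix B.

**Proposition 17.** For the natural number predicate $N$, the sequent
$$s\mathbf 0=\mathbf 0,\ N(x)\vdash x=\mathbf 0$$
has a proof consisting of atoms with one cut, but no cut-free proof.

## 5 Conclusions and discussion

We have classified signatures by the cuts that $\mathrm{CLKID}^\omega$ needs over them. The table gives the worst case over all inductive definition sets. Its columns give the largest arity of an inductive predicate.

| Function symbols and ordinary predicates | Arity 0 | Arity 1 | Arity at least 2 |
|---|---|---|---|
| Only constants and predicates of arity at most one | no cuts | no cuts | atomic cuts |
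| One unary function, and otherwise only nullary predicates | no cuts | no cuts | unbounded alternation |
| Anything else | no cuts | unbounded alternation | unbounded alternation |

The proofs show two separate reasons for the failure of cut-elimination. For type III, a proof needs an invariant that the permitted formulas cannot express. For type II, the cause is branching. The predicate in $(\dagger)$ reaches its fixed point in one stage, yet a cut-free proof cannot keep track of its unfoldings. Requiring linear productions removes this second obstacle.

Two questions are not settled here. First, the classification concerns signatures, and does not decide cut-elimination for each individual definition over a signature of type II or III. Second, Oda and Kimura asked whether cuts can be restricted to formulas *presumable* from the goal. Theorem 5 (4) rules out a restriction to instances of subformulas. However, the alternation of $S_k$ itself grows with $k$, and the theorem does not rule out more liberal ways of generating cut formulas from the goal.

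## Appendix A. The proof of Lemma 11

We identify frames with their $\Sigma$-structures. A frame $F'$ is an *$n$-extension* of $F$ if it is obtained by attaching one new copy of $\mathsf A_n$ to each element of a set $U\subseteq F$. When $n\ge1$, we require each element of $U$ to have infinitely many children whose full subtrees in $F$ are copies of $\mathsf B_n$ disjoint from $U$.

**Lemma 18.** Let $m\le n$, and let $F'$ be an $n$-extension of $F$. Then $F$ and $F'$ agree on every formula in $\mathcal F_m$ with parameters from $F$.

*Proof.* We use induction on $m$, simultaneously for all $n\ge m$ and all extensions. For $m=0$, the claim holds because $F$ is a substructure of $F'$.

Let $m+1\le n$. Each formula in $\mathcal F_{m+1}$ is equivalent to a Boolean combination of formulas $\exists\mathbf y\,\psi$ with $\psi\in\mathcal F_m$. So it suffices to consider $\exists\mathbf y\,\psi(\mathbf a,\mathbf y)$ with $\mathbf a$ in $F$. If it holds in $F$, it holds in $F'$ by the induction hypothesis.

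Conversely, suppose that it holds in $F'$. Attach a copy of $\mathsf A_{n-1}$ to the root of each new copy of $\mathsf A_n$, turning that copy into $\mathsf B_n$. The result $F''$ is an $(n-1)$-extension of $F'$. By the induction hypothesis, the formula holds in $F''$.

The frame $F''$ is $F$ with one extra copy of $\mathsf B_n$ at each element of $U$. At each such element, choose an infinite sequence of old copies of $\mathsf B_n$ avoiding $U$ and $\mathbf a$. All these copies are pairwise disjoint, because they avoid $U$. Shifting along each sequence absorbs the extra copy. This gives an isomorphism from $F''$ to $F$ that fixes $\mathbf a$. Hence the formula holds in $F$. ∎

We use the following consequence of Gaifman's theorem [6], which holds for finite and infinite structures.

> For each first-order formula $\varphi(\mathbf x)$ over a finite relational signature, there is an $R$ with the following property. In any structure, two tuples whose $R$-neighbourhoods are isomorphic, by an isomorphism taking one tuple to the other, agree on $\varphi$.

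For one binary relation, the $R$-neighbourhood is the substructure induced on the elements at undirected distance at most $R$ from the tuple.

*Proof of Lemma 11.* Let $M^+$ be obtained from $M_k$ by attaching one copy of $\mathsf A_k$ to every $b_i$. This is a $k$-extension. By Lemma 18, it suffices to preserve the truth values of $\Theta$ in $M^+$, using values in $M_k$.

All symbols of $\Sigma$ are first-order definable from the graph of $p$. Translate $\Theta$ into the language of this graph, and take a common Gaifman radius $R$. Put
$$L=2R+2,\qquad D=(|X|+1)L.$$
Divide $[0,D)$ into $|X|+1$ intervals of length $L$. One of them, say $[q,q+L)$, contains no level of a bad value $\rho(v)$ with $v\in X$. Call a value *far* if it is bad and has level at least $q+L$. If there is no far value, take $\rho'=\rho$.

Otherwise let $\ell$ be the greatest level of the values $\rho(v)$ with $v\in X$, and put $C=2(\ell+R)+2$. In $M^+$, the same trees are attached to every $b_i$ and $g_i$. So the map $b_i\mapsto g_{C-i}$, for $1\le i\le\ell+R$, extends to an isomorphism $\iota$ between the subgraphs induced on the corresponding levels. Define $\rho'$ by applying $\iota$ to the far values and keeping the others. Conditions (2) and (3) hold.

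Adjacent elements are both good or both bad, and their levels differ by at most one. Therefore:

- The $R$-neighbourhood of the far values lies in the bad levels from $q+R+2$ to $\ell+R$.
- The map $\iota$ takes it onto the $R$-neighbourhood of their images, which lies in good levels at least $\ell+R+2$.
- The $R$-neighbourhood of the other values lies in bad levels less than $q+R$ and good levels at most $\ell+R$.

The third set neither meets nor is adjacent to either of the first two. Hence $\iota$ on the first set, together with the identity on the third, is an isomorphism between the $R$-neighbourhoods of the two tuples. Gaifman's theorem gives (1). ∎

## Appendix B. The proof of Proposition 17

Apply (Case $N$). The first premise is an axiom. In the second premise,
$$s\mathbf 0=\mathbf 0,\ x=sy,\ N(y)\vdash x=\mathbf 0,$$
cut on $y=\mathbf 0$. The left premise weakens to an instance of the goal, and the resulting cycle progresses. The right premise follows from the equality rules. This is a proof.

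Now suppose that there is a cut-free proof. Its antecedents contain only equations and $N$-atoms, and its succedents only equations. Its terms have the form $s^iv$ or $s^i\mathbf 0$. Choose $d\ge1$ bounding these exponents. Let $r$ be the number of variables in its sequents, and put $D=(r+1)d$.

Interpret terms in $\mathbb Z\cup\{*\}$. The constant $\mathbf 0$ denotes $*$, and $s$ fixes $*$ and sends an integer $n$ to $n-1$. We follow a path with assignments to these $r$ variables such that:

1. all antecedent equations are true;
2. in each succedent equation, the left side has the integer value $0$ and the right side has value $*$;
3. all integer values of variables are less than $D$.

Start by giving $x$ the integer value $0$. Conditions (1) and (2) exclude (Axiom) and (=R). For (Weak) and (=L), keep the assignment. For (Subst), compose it with the substitution. For (Case $N$) on $N(t)$, take the first premise if $t$ has value $*$. If $t$ has an integer value $n$, take the second premise and give the fresh variable the value $n+1$. These choices preserve (1) and (2).

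After each step, restore (3) as follows. Among the intervals $[jd,(j+1)d)$ with $1\le j\le r+1$, choose one containing no value of a variable. Replace all values of variables above that interval by $*$.

In a true equation with integer value, the two variables have values at most $d$ apart. So both are replaced or neither is, and (1) is preserved. A term with value $0$ has a variable with value at most $d$. That value is not replaced, so (2) is preserved.

Give $N(t)$ rank $0$ if $t$ has value $*$, and the positive rank $D-n$ if $t$ has integer value $n$. Replacement by $*$ never raises a rank, and every progress point lowers it. This is a ranking of an infinite path, contrary to Lemma 4. ∎
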